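# A short proof for the d.c. biobjective location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanquero and Carrizosa (2002) studied the location of a semiobnoxious facility in the plane, minimizing a convex service cost and maximizing the Euclidean distance to the nearest of finitely many protected regions. The regions are compact, convex and bounded by segments and circular arcs. The feasible set is compact, possibly nonconvex, and bounded by conic arcs. They showed that a finite ε-dominating set can be obtained from one convex problem and finitely many univariate d.c. problems with known decompositions. We give a short, self-contained proof under the same assumptions. It works with the superlevel sets of the second objective, and needs neither Voronoi diagrams nor composition theorems for d.c. functions.

**Key words:** Biobjective programming; Semiobnoxious facility location; ε-dominating sets; Univariate d.c. optimization

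## 1. Introduction

A semiobnoxious facility is useful to its customers and harmful to its neighbours. A site $x$ in a feasible set $S\subset\mathbb R^2$ is therefore judged by a service cost $T_1(x)$, which should be small, and by the distance $T_2(x)$ to the nearest affected region, which should be large. This gives the problem

$$\min_{x\in S}\,(T_1(x),-T_2(x)).\tag{1.1}$$

For $\varepsilon=(\varepsilon_1,\varepsilon_2)$, a point $y$ *ε-dominates* $x$ if

$$T_1(y)\le T_1(x)+\varepsilon_1,\qquad T_2(y)\ge T_2(x)-\varepsilon_2 .$$

A set $S^*\subset S$ is *ε-dominating* if each point of $S$ is ε-dominated by a point of $S^*$.

For positive tolerances, the mere existence of a finite ε-dominating set follows from compactness. The main result of Blanquero and Carrizosa (2002), cited below as [BC], is that one can be built by searches in one variable. For the model of Section 2, it suffices to solve one convex problem and finitely many univariate problems, each with an objective explicitly written as a difference of convex (d.c.) functions. They present this as their Algorithm 3.16 and the propositions leading to it.

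Their proof divides $S$ into Voronoi cells, whose edges must be known to be conic arcs, and divides each cell into strips. The cell containing the unconstrained minimizer of $T_1$ is treated separately from the others, which leads to two crossing lemmas and four dominance propositions. The d.c. decompositions come from two cited composition theorems, one from Blanquero and Carrizosa (2000) and one from Tuy (1998). Several proofs are left to a thesis.

We prove the result with a simpler algorithm. For $r=0,\varepsilon_2,2\varepsilon_2,\dots$ we minimize $T_1$ over the whole set $\{x\in S:T_2(x)\ge r\}$. Its boundary lies on $\operatorname{bd}S$ and on curves parallel to the individual regions, so no Voronoi edge is needed, and one segment argument covers all cases. The d.c. decomposition is obtained for $T_1$ as a whole, by adding a multiple of $t^2$. The proof also bounds the size of the output and the number of univariate problems, independently of $\varepsilon_1$.

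The ideas used are classical.

- Bounding one objective and optimizing the other is the constraint method of Haimes et al. (1971). It was applied to semiobnoxious location by Brimberg and Juel (1998), for a minisum cost, and by Ortigosa et al. (2015), in a study of heuristics. For its use in approximating Pareto sets, see Diakonikolas and Yannakakis (2009).
- Lemma 3.1 is the boundary principle of constrained location theory (Hurter et al., 1975; Aneja and Parlar, 1994; Hamacher and Nickel, 1995). The same segment argument is used within each cell in [BC].
- Proposition 3.3 is an elementary case of the composition principle of Hartman (1959); see Veselý and Zajíček (2009, Proposition 1.3) for an explicit general form.

The contribution of this note is to combine them so that the cell decomposition and the case analysis disappear. Everything needed, beyond textbook facts on convexity and conics, is proved below.

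## 2. The Model

The objectives are those of [BC]:

$$T_1(x)=h\big(D_1(\gamma_1(x-a_1)),\dots,D_n(\gamma_n(x-a_n))\big),\qquad T_2(x)=\min_{1\le i\le m}d(x,R_i).$$

The data are as follows.

- The $a_i\in\mathbb R^2$ are the demand points, and $\gamma_i$ is the gauge of a convex set with the origin in its interior.
- Each $D_i:\mathbb R\to\mathbb R_+$ is convex and non-decreasing, and $h$ is a monotonic norm on $\mathbb R^n$.
- Each $R_i$ is a nonempty compact convex set whose boundary is a finite union of segments and circular arcs. The regions may be points, and they may touch or overlap.
- $d(x,R_i)$ is the distance from $x$ to $R_i$ in the Euclidean norm $\|\cdot\|$.
- $S$ is nonempty and compact, and $\operatorname{bd}S$ is a finite union of conic arcs.

Each $D_i(\gamma_i(\cdot-a_i))$ is convex and non-negative, and $h$ is convex and non-decreasing in each variable on $\mathbb R^n_+$. Hence $T_1$ is finite, convex and non-negative on $\mathbb R^2$. We use nothing else about it.

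By an *arc* we mean a point, a segment, or a compact connected piece of an ellipse, parabola or hyperbola. In suitable affine coordinates, an arc is traced by $(s,0)$, $(\cos s,\sin s)$, $(s,s^2)$ or $(\cosh s,\sinh s)$, with $s$ in a compact interval. It therefore has an explicit $C^2$ parametrization $A:[0,1]\to\mathbb R^2$, and a bound for $\|A''\|$ can be read from the formula.

Two arcs either lie on the same line or nondegenerate conic, or have at most four common points. In both cases their intersection consists of at most four arcs. As in [BC], intersecting arcs and testing membership in $S$ are regarded as elementary operations. We write $N$ for the total number of arcs describing the boundaries of $S,R_1,\dots,R_m$.

## 3. The algorithm

**Step 0.** Fix $\varepsilon_1,\varepsilon_2>0$. Choose a closed square $Q$ containing all points within distance 1 of $S$. Let $L$ be the largest value of $T_1$ at its four vertices. By convexity, $T_1\le L$ on $Q$.

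**Step 1.** Find a minimizer $x_0$ of $T_1$ over $Q$.

This convex problem has a solution because $Q$ is compact. In particular, $T_1(x_0)\le T_1(x)$ for every $x\in S$.

LEMMA 3.1. *Let $K\subset S$ be compact, with $x_0\notin\operatorname{int}K$. For each $x\in K$ there is $z\in[x_0,x]\cap\operatorname{bd}K$ with $T_1(z)\le T_1(x)$.*

*Proof.* The segment $[x_0,x]$ is connected, meets $K$, and is not contained in $\operatorname{int}K$. So it contains a point $z\in\operatorname{bd}K$. By convexity, $T_1(z)\le\max\{T_1(x_0),T_1(x)\}=T_1(x)$. □

**Step 2.** For a level $r\ge0$, construct arcs that cover the boundary of the compact set

$$S_r=\{x\in S:T_2(x)\ge r\}.$$

PROPOSITION 3.2. *One can construct a union $F_r$ of $O(N^2)$ arcs such that $\operatorname{bd}S_r\subset F_r\subset S_r$.*

*Proof.* Take $F_0=\operatorname{bd}S$. For $r>0$, put

$$P_i=\{x:d(x,R_i)=r\},\qquad \Gamma=\operatorname{bd}S\cup P_1\cup\dots\cup P_m,\qquad F_r=S_r\cap\Gamma .$$

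A point of $S_r$ outside $\Gamma$ is interior to $S$ and has $T_2>r$, so it is interior to $S_r$. This gives the two inclusions.

By the projection theorem, $P_i$ consists of the points $p+ru$, where $p\in\operatorname{bd}R_i$ and $u$ is a unit outer normal to $R_i$ at $p$. Thus $P_i$ is made of three kinds of pieces:

- the boundary segments of $R_i$, moved outwards by $r$ (to both sides if $R_i$ is a segment);
- its circular boundary arcs, with their radii increased by $r$;
- circular arcs of radius $r$ centred at the ends of these boundary pieces.

Hence $\Gamma$ is a union of $O(N)$ arcs.

Cut each of these arcs at its own ends and at the ends of its intersections with the others. This leaves $O(N^2)$ cut points and open pieces. Each open piece either lies in or misses each of $\operatorname{bd}S,P_1,\dots,P_m$. Being connected, it then either lies in or misses each of the sets $S$ and $\{x:d(x,R_i)\ge r\}$, and so also their intersection $S_r$. Testing one point of the piece decides which. Finally, $F_r$ is the union of the cut points in $S_r$ and the closures of the pieces in $S_r$. □

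**Step 3.** If $x_0\in S_r$, set $y_r=x_0$. Otherwise, find an $\varepsilon_1$-optimal solution $y_r$ of $\min\{T_1(x):x\in F_r\}$.

In the second case it is enough to solve

$$\min_{t\in[0,1]}T_1(A(t))\tag{3.1}$$

to accuracy $\varepsilon_1$ for each arc $A$ of $F_r$, and to keep the best point found. These are d.c. problems.

PROPOSITION 3.3. *Let $A:[0,1]\to S$ be of class $C^2$, with $\|A''\|\le M$, and put $c=LM/2$. Then*

$$T_1(A(t))=\big(T_1(A(t))+ct^2\big)-ct^2\tag{3.2}$$

*is a d.c. decomposition on $[0,1]$.*

*Proof.* For each $s\in[0,1]$, choose a subgradient $p_s$ of $T_1$ at $A(s)$. We have $\|p_s\|\le L$, since for $p_s\ne0$

$$L\ge T_1\big(A(s)+p_s/\|p_s\|\big)\ge T_1(A(s))+\|p_s\|\ge\|p_s\|.$$

The subgradient inequality, which is an equality for $s=t$, gives

$$T_1(A(t))+ct^2=\max_{s\in[0,1]}\Big\{T_1(A(s))+\langle p_s,A(t)-A(s)\rangle+ct^2\Big\}.$$

For fixed $s$, the function of $t$ in braces has second derivative $\langle p_s,A''(t)\rangle+LM\ge0$. So the left-hand side is a maximum of convex functions, and is convex. □

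The complete procedure is the following.

**Algorithm 3.4**

1. Compute $Q$, $L$ and $x_0$ as in Steps 0 and 1, and set $S^*:=\emptyset$.
2. Repeat for $r=0,\varepsilon_2,2\varepsilon_2,\dots$
   - Construct $F_r$ as in Step 2. If it is empty, stop.
   - Compute $y_r$ as in Step 3 and add it to $S^*$.

THEOREM 3.5. *Under the assumptions of Section 2, let $\varepsilon_1,\varepsilon_2>0$ and $J=1+\lfloor\max_S T_2/\varepsilon_2\rfloor$. Algorithm 3.4 returns an ε-dominating set for (1.1) with at most $J$ points. It solves one convex problem and $O(N^2J)$ univariate problems (3.1), the latter to accuracy $\varepsilon_1$. Each univariate objective has the d.c. decomposition (3.2).*

*Proof.* A nonempty compact subset of the plane has nonempty boundary. By Proposition 3.2, $F_r$ is therefore empty exactly when $S_r$ is, that is, when $r>\max_S T_2$. So a point $y_r$ is computed for exactly $J$ levels. The counts and the decompositions now follow from Propositions 3.2 and 3.3.

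Given $x\in S$, let $r=\varepsilon_2\lfloor T_2(x)/\varepsilon_2\rfloor$. Then $x\in S_r$, so $y_r$ is computed. Since $y_r\in S_r$,

$$T_2(y_r)\ge r>T_2(x)-\varepsilon_2 .$$

If $x_0\in S_r$, then $T_1(y_r)=T_1(x_0)\le T_1(x)$. Otherwise, Lemma 3.1 gives $z\in\operatorname{bd}S_r\subset F_r$ with $T_1(z)\le T_1(x)$, and

$$T_1(y_r)\le T_1(z)+\varepsilon_1\le T_1(x)+\varepsilon_1 .$$

In both cases $y_r$ ε-dominates $x$. □

The proof is now complete. The remarks below relate it to the other statements of [BC].

REMARK 3.6. As in Step 5 of [BC], one may delete from $S^*$, one at a time, any point that is $(0,0)$-dominated by another remaining point. The set stays ε-dominating.

Also, Step 1 need not be solved exactly. If $x_0$ is only $\delta$-optimal, Lemma 3.1 holds with $T_1(z)\le T_1(x)+\delta$, and the output is $(\varepsilon_1+\delta,\varepsilon_2)$-dominating.

REMARK 3.7. Remark 3.17 of [BC] allows feasible sets whose boundaries have a known d.c. parametrization, provided that the curves to be searched can be computed. Our proof extends under the corresponding proviso: $S$ is compact, and each $F_r$ can be computed as a finite union of curves $A=(u_1-v_1,\,u_2-v_2)$ with known convex functions $u_k,v_k$.

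In the proof of Proposition 3.3, replace $ct^2$ by $L\varphi(t)$, where $\varphi=u_1+v_1+u_2+v_2$. For $p=(p^1,p^2)$ with $\|p\|\le L$, the function

$$\langle p,A\rangle+L\varphi=\sum_{k=1}^2\big((L+p^k)u_k+(L-p^k)v_k\big)$$

is convex, and hence so is $T_1\circ A+L\varphi$. The dominance argument and the bound $|S^*|\le J$ are unchanged.

REMARK 3.8. The same tools give the cellwise statements behind the original algorithm. Proposition 3.3 holds for any finite non-negative convex function in place of $T_1$, with $L$ computed for that function. Applied to $D_i(\gamma_i(\cdot-a_i))$, it gives Propositions 3.6 and 3.12 of [BC].

For dominance, let $W$ be the feasible part of the Voronoi cell of $R_i$, and let $g=d(\cdot,R_i)$, so that $T_2=g$ on $W$. Consider a strip $K=\{x\in W:\rho\le g(x)\le\rho+\varepsilon_2\}$. On $K$ the function $T_2$ varies by at most $\varepsilon_2$, so only $T_1$ needs attention.

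(a) Suppose that $x_0\notin\operatorname{int}W$. By Lemma 3.1, the minimum of $T_1$ over $W$ is attained on $\operatorname{bd}W$. Likewise, its minimum over $K$ is attained on

$$K\cap\big(\operatorname{bd}W\cup\{g=\rho\}\cup\{g=\rho+\varepsilon_2\}\big),$$

since this set contains $\operatorname{bd}K$. This gives Propositions 3.10 and 3.15 of [BC]. The hypothesis on $x_0$ is tacit there. It is not automatic when regions touch, because two cells may then share interior points. Theorem 3.5 does not need it.

(b) Suppose instead that $g(x_0)\le\rho$. Then the minimum over $K$ is attained on $K\cap(\operatorname{bd}W\cup\{g=\rho\})$, which gives Proposition 3.9 of [BC]. To see this, let $K'=\{y\in W:g(y)\ge\rho\}$. If $x_0\in K'$, then $x_0\in K\cap\{g=\rho\}$ and we are done. Otherwise, for each $x\in K$, Lemma 3.1 gives $z\in[x_0,x]\cap\operatorname{bd}K'$ with $T_1(z)\le T_1(x)$. This point lies in $\operatorname{bd}W\cup\{g=\rho\}$, and it lies in $K$ because $g$ is convex.

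### 3.1. An illustrative example

Let $S=[0,3]\times[0,2]$, $R_1=\{(0,0)\}$, $R_2=\{(3,0)\}$ and $T_1(x)=\|x-(1,0)\|$. Take $\varepsilon_2=1/2$ and $Q=[-1,4]^2$. Then $L=5$ and $x_0=(1,0)$. The univariate problems can be solved exactly, with the results in Table 1.

*Table 1.* Output of Algorithm 3.4.

| $r$ | $y_r$ | $T_1(y_r)$ | $T_2(y_r)$ |
|---|---|---|---|
| $0,\ 1/2,\ 1$ | $(1,0)$ | $0$ | $1$ |
| $3/2$ | $(3/2,0)$ | $1/2$ | $3/2$ |
| $2$ | $(3/2,\sqrt7/2)$ | $\sqrt2$ | $2$ |
| $5/2$ | $(3/2,2)$ | $\sqrt{17}/2$ | $5/2$ |

For instance, $F_2$ consists of the top side of $S$ and two circular arcs joining its ends to $(3/2,\sqrt7/2)$. The left arc is $2(\cos\theta,\sin\theta)$ with $\arccos(3/4)\le\theta\le\pi/2$, and on it $T_1=\sqrt{5-4\cos\theta}$. After rescaling $\theta$ to $[0,1]$, we may take $M=2$ and $c=5$ in (3.2).

The set $S_{5/2}$ is a single point and $S_3$ is empty, so the algorithm stops at $r=3$. The last three points of the table lie on the Voronoi edge between $R_1$ and $R_2$. They appear as cut points in Step 2, although that edge is never constructed.
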